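# A Cutoff on the Number of Handler Threads for Non-Blocking Event-Driven Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an event-driven program, messages are posted to mailboxes and executed by handler threads. The equivalence used by the model checking algorithm Event-DPOR does not record how messages are scheduled on handlers, so the traces obtained with different numbers of handler threads can be compared. We ask when one can conclude that further threads will never produce a new trace. We consider terminating, non-blocking programs under sequential consistency, with unordered mailboxes, and count every read-modify-write as a write. We prove that if going from $k$ to $2k+1$ threads on every mailbox produces no new trace of a maximal execution, then no number of threads does. The factor 2 is necessary for every $k$, and the bound is exact for $k=1$ and $k=2$. In particular, three threads per mailbox always reveal whether single-threaded handlers restrict a program's traces, but two do not. The bound improves to $2k$ without read-modify-writes, and to $k+1$ if each message has a fixed sequence of accesses. No such bound exists if a failed compare-and-swap counts as a read, or if only one of several mailboxes is given more threads.

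## 1 Introduction

Many concurrent systems are organized around mailboxes. Threads post messages to a mailbox, and a handler thread executes them one at a time. When a handler becomes a bottleneck, a common remedy is to let a pool of threads serve its mailbox. Messages can then overlap, and what has been verified about the program may no longer hold.

Abdulla et al. [1] developed Event-DPOR, a stateless model checking algorithm for programs with one thread per mailbox. It identifies executions that have the same *trace*. A trace records program order, the posting of messages, and the order of conflicting accesses. It does not record which handler thread executed a message, or in which order a handler executed its messages.

This equivalence was chosen to reduce the number of explored executions, but it also makes different pool sizes comparable. Let $\mathcal T_k$ be the set of traces of maximal executions with $k$ threads per mailbox. Then
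$$\mathcal T_1\subseteq \mathcal T_2\subseteq\dots\subseteq \mathcal T_\infty .$$
Event-DPOR explores $\mathcal T_1$, while $\mathcal T_\infty$ describes the multi-threaded program in which each message has its own thread. *How long can this chain stand still before it grows again?* One might expect $\mathcal T_k=\mathcal T_{k+1}$ to imply $\mathcal T_k=\mathcal T_\infty$. One might also expect that there is no bound, since a program can count its running messages and misbehave only when the count is large.

In this paper, we show that both expectations are wrong. We work in the model of [1]: programs terminate, no statement blocks, memory is sequentially consistent, and messages leave a mailbox in any order. We count every read-modify-write (RMW) as a write. Our main result is that
$$\mathcal T_k=\mathcal T_{2k+1}\quad\text{implies}\quad \mathcal T_k=\mathcal T_\infty .$$
The bound does not depend on the size of the program or on its numbers of messages, mailboxes and variables.

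We also construct programs with $\mathcal T_k=\mathcal T_{2k-1}\neq\mathcal T_{2k}$ for every $k$, and with $\mathcal T_k=\mathcal T_{2k}\ne\mathcal T_{2k+1}$ for $k=1,2$. For the single-threaded handlers of [1], the number of threads that must be tried is therefore exactly three. For $k\ge3$, we determine it only up to the choice between $2k$ and $2k+1$. Finally, we give smaller bounds for two subclasses of programs, and show that two natural variations of the question admit no bound.

## 2 Related Work

Abdulla et al. [1] prove that it is NP-complete to decide whether a given trace can be executed by single-threaded handlers. The corresponding problem for FIFO mailboxes is studied in [2]. Baumann et al. [3] study context-bounded safety verification of thread pools. In these works, the handlers or the pool size are part of the input.

For one mailbox, $\mathcal T_1=\mathcal T_\infty$ says that all maximal executions are conflict-serializable. The closest earlier results concern this case. Ketsman et al. [10] characterize non-robustness of transactions, given as fixed sequences of reads and writes, by counterexample schedules of a special form. In the absence of isolation, these are *split schedules*, in which only one transaction is interrupted. Bouajjani et al. [4] reduce serializability of events, in a different model of asynchronous programs, to reachability in sequential programs. The case of one mailbox and $k=1$ in our Theorem 2 should be regarded as a variant of these results. Our Theorem 3 shows that interrupting one message is no longer enough when messages branch on the results of RMWs and run to completion. We know of no earlier bound for this setting, or for $k>1$.

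Convergence of a sequence of bounded analyses has been studied for reachable states, with bounds on threads [9], context switches [11], and scheduler delays [8]. Fajstrup [5] proves cutoffs, depending on resource capacities, on the number of copies of a semaphore program. Marmanis et al. [13] combine partial order reduction with preemption bounding by allowing a slack that depends on the number of threads. Our bound concerns sets of traces and depends only on $k$.

Our proofs use bivalent and critical executions, which originate in the impossibility proofs for consensus by Fischer et al. [6], Loui and Abu-Amara [12], and Herlihy [7]. Lemma 3 and the indistinguishability steps in Lemmas 5 and 6 follow those proofs. The classical argument gives no contradiction when all processes are about to perform RMWs. The main new step deals with that case, by comparing different critical executions.

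## 3 Main Concepts and Challenges

In this section, we explain informally why one extra thread is not enough, and where the bound $2k+1$ comes from. A message is *open* if it has started but not ended.

### 3.1 Why One More Thread Is Not Enough

Suppose that some trace needs many threads. It is tempting to cut an execution at the first point where its conflicts call for more than $k$ threads, and to argue that $k+1$ threads suffice up to there. However, the cut leaves messages unfinished, and a thread cannot abandon a message. Finishing one early may change what the others read.

The program in Fig. 1 exploits this. The operation `CAS(v,a,b)` atomically sets `v` to `b` if it equals `a`, and returns the old value. Throughout the paper, variables are initially 0, and conjunctions are evaluated from left to right until a conjunct is false.

```
p[i]:  if (y[i] == 0 && CAS(v[i],0,1) == 0 && CAS(v[i+1],0,2) == 1)
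           y[i+2] = 1
```
**Fig. 1.** Three messages, which a main thread posts to one mailbox. Indices are modulo 3.

Say that $p_i$ *wins* if its CAS on $v_i$ succeeds. If all three messages win, then each starts before each ends in the happens-before order, so three threads are needed.

With two threads, we can let $p_0$ win and suspend it, and then let $p_2$ win. But $p_2$ writes $y_1$ before it releases its thread, so $p_1$ stops at its first test. In fact, every maximal execution in which some message does not win is equivalent to a serial one. Thus $\mathcal T_1=\mathcal T_2\neq\mathcal T_3$.

### 3.2 Why $2k+1$ Threads Are Enough

Call an execution *narrow* if it is equivalent to one that uses $k$ threads, and *wide* otherwise. We view the program as a protocol that decides between these two outcomes. As in a consensus protocol, there is a *critical* execution, in which all running processes are about to access the same variable, and the first access fixes the outcome.

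If at most $k+1$ messages are open at that point, we give each of them its own thread and schedule the other messages as in the narrow outcome. This realizes the wide outcome with $2k+1$ threads. A different rescheduling works if one of the pending accesses is a read.

The challenge is that a critical execution may have arbitrarily many open messages, all about to write. We then schedule the narrow outcome on $k$ threads and roll it back to just before the last message starts. This affects at most $k$ messages. From there we reach a second critical execution, in which some running process has a larger causal past than any running process had in the first. Since causal pasts are bounded, this cannot be repeated forever.

## 4 Computation Model

### 4.1 Programs

A program has finitely many *normal threads*, *mailboxes*, and shared variables. A *process* is a normal thread or a message. Each process runs deterministic code on its own registers. Apart from local computation, it can read a variable, perform a plain write or an RMW, or post a message to a mailbox. No statement blocks, and memory is sequentially consistent.

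Posted messages may start in any order. A message is identified by the step that posted it, together with its code and its mailbox.

### 4.2 Events, Executions, and Equivalence

An *event* is a step of a process: an access, a post, or one of the two local events that *start* and *end* a message. Local computation is absorbed into these events. The history of a process determines the kind of its next event and the variable that it accesses. A *write* is a plain write or an RMW, whether or not it changes the variable. Two events *conflict* if they access the same variable and one of them is a write.

An *execution* is a sequence of events that can be performed from the initial state, with no limit on the number of open messages. We assume that the program *terminates*, meaning that the length of executions is bounded. An execution is *maximal* if it cannot be extended. We use the following notation.

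- $E.u$ extends $E$ by the sequence $u$, and $E.p$ extends $E$ by the next event of process $p$.
- $E|_X$ is the subsequence of $E$ formed by the events in $X$.
- $\mathit{open}(E)$ is the set of messages that are open after $E$.

**Definition 1 (Happens-before and equivalence [1]).** The *happens-before* order of $E$ is the least partial order that puts $e$ before $e'$ whenever $e$ precedes $e'$ in $E$ and one of the following holds: they belong to the same process, they conflict, or $e$ posts the message that $e'$ starts. The *trace* of $E$ is its set of events with this order. We write $E\simeq E'$ if $E$ and $E'$ have the same trace.

A set of events is *closed* in $E$ if it contains all happens-before predecessors of its members. We use two standard facts, which follow by swapping adjacent unordered events.

- Every linearization of the happens-before order of $E$ is an execution that is equivalent to $E$ and reaches the same state.
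- If $X$ is closed in $E$, then $E|_X$ is an execution, and appending the remaining events of $E$ gives an execution equivalent to $E$.

### 4.3 Pools

A *pool vector* $k$ assigns a number $k_h\ge1$ of threads to each mailbox $h$. Arithmetic and comparisons are componentwise, and an integer stands for a constant vector. A set of messages *fits* $k$ if it contains at most $k_h$ messages of each mailbox $h$.

**Definition 2 (Realizability).** An execution is a *$k$-execution* if its set of open messages fits $k$ at every point. It is *$k$-realizable* if it is equivalent to a $k$-execution. We let $\mathcal T_k$ be the set of traces of maximal $k$-executions, and $\mathcal T_\infty$ the set of traces of all maximal executions.

The executions of [1] are the 1-executions. Pools cause no deadlocks, since an open message can always proceed.

## 5 Cutoffs

We call $k'\ge k$ a *cutoff for $k$* in a class of programs if $\mathcal T_k=\mathcal T_{k'}$ implies $\mathcal T_k=\mathcal T_\infty$ for every program in the class. The following theorems are proved in Appendix A.

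**Theorem 1 (Cutoff).** *For every program as in Section 4 and every pool vector $k$, if $\mathcal T_k=\mathcal T_{2k+1}$ then $\mathcal T_k=\mathcal T_\infty$.*

A trace determines the local states of all processes. Hence, under the hypothesis of the theorem, a local assertion that holds with pools $k$ holds with pools of any size. For a family of programs, such as a server with any number of requests, the hypothesis only concerns executions with at most $2k_h+1$ open messages on each mailbox $h$.

We call a program *non-branching* if each message performs the same sequence of accesses (variables and kinds) in all maximal executions in which it occurs. Normal threads may branch. This is the notion of [1], except that we impose it on all messages and for unlimited pools.

**Theorem 2 (Smaller cutoffs).** *For every pool vector $k$:*

1. *$2k$ is a cutoff for $k$ among programs without RMWs;*
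2. *$k+1$ is a cutoff for $k$ among non-branching programs.*

For $k=1$, both bounds equal 2. This is the least possible value, as shown by two messages that each write the same variable twice. Thus the behavior of Fig. 1 requires both RMWs and branching messages.

## 6 Optimality

The theorems of this section are proved in Appendix B. The first shows that every pool must be at least doubled.

**Theorem 3 (Lower bounds).**

1. *For every pool vector $k$, there is a program with $\mathcal T_k\ne\mathcal T_{2k}$ such that $\mathcal T_{k'}=\mathcal T_k$ whenever $k'\ge k$ and $k'_h<2k_h$ for some mailbox $h$.*
2. *For $k=1$ and for $k=2$, there is a program with one mailbox such that $\mathcal T_k=\mathcal T_{2k}\neq\mathcal T_{2k+1}$.*

One may wish to strengthen Theorem 1 in two ways. A failed CAS does not change memory, so it could be counted as a read. One could also enlarge a single pool while keeping the others fixed. Neither variation admits a bound.

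**Theorem 4 (Variations without a cutoff).** *Let $n\ge2$.*

1. *If a failed CAS counts as a read in Definition 1, then there is a program with one mailbox such that $\mathcal T_1=\mathcal T_{n-1}\ne\mathcal T_n$.*
2. *With Definition 1 unchanged, there is a program with two mailboxes such that $\mathcal T_{(1,1)}=\mathcal T_{(n-1,1)}\neq\mathcal T_{(n,1)}$.*

## 7 Concluding Remarks

We have shown that, for terminating non-blocking programs in which RMWs count as writes, pools of size $2k+1$ expose a new trace whenever pools of size $k$ miss one. For single-threaded handlers, the least cutoff is three in general, and two for non-branching programs and for programs without RMWs.

We have not determined whether the least cutoff for $k\ge3$ is $2k$ or $2k+1$. Nor do we know whether $2k$ is necessary without RMWs when $k\ge2$. Other directions for future work are FIFO mailboxes and weak memory models.

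## References

1. Abdulla, P.A., Atig, M.F., Bønneland, F.M., Das, S., Jonsson, B., Lång, M., Sagonas, K.: Tailoring stateless model checking for event-driven multi-threaded programs. ATVA (2023). arXiv:2307.15930
2. Abdulla, P.A., Atig, M.F., Govind, R., Grahn, S., Thinniyam, R.S.: Checking consistency of event-driven traces. arXiv:2508.07855 (2025)
3. Baumann, P., Majumdar, R., Thinniyam, R.S., Zetzsche, G.: Context-bounded verification of thread pools. POPL (2022). arXiv:2111.09022
4. Bouajjani, A., Emmi, M., Enea, C., Kulahcioglu Ozkan, B., Tasiran, S.: Verifying robustness of event-driven asynchronous programs against concurrency. ESOP (2017)
5. Fajstrup, L.: Cut-off theorems for the PV-model. arXiv:1807.03144 (2018)
6. Fischer, M.J., Lynch, N.A., Paterson, M.S.: Impossibility of distributed consensus with one faulty process. J. ACM 32(2) (1985)
7. Herlihy, M.: Wait-free synchronization. ACM TOPLAS 13(1) (1991)
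8. Johnson, A., Wahl, T.: Delay-bounded scheduling without delay! CAV (2021)
9. Kaiser, A., Kroening, D., Wahl, T.: Dynamic cutoff detection in parameterized concurrent programs. CAV (2010)
10. Ketsman, B., Koch, C., Neven, F., Vandevoort, B.: Deciding robustness for lower SQL isolation levels. ACM TODS 47(4) (2022)
11. Liu, P., Wahl, T.: CUBA: interprocedural context-unbounded analysis of concurrent programs. PLDI (2018)
12. Loui, M.C., Abu-Amara, H.H.: Memory requirements for agreement among unreliable asynchronous processes. Advances in Computing Research 4 (1987)
13. Marmanis, I., Kokologiannakis, M., Vafeiadis, V.: Reconciling preemption bounding with DPOR. TACAS (2023)

## A Proofs of the Cutoffs

Fix a program and a pool vector $k$ with $\mathcal T_k\neq\mathcal T_\infty$. An execution is *narrow* if it is $k$-realizable, and *wide* otherwise.

### A.1 Critical Executions

An execution is *quiescent* if all normal threads have terminated and no message is open. To run messages *serially* is to run them one after another, each to its end.

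**Lemma 1.** *Let $E'$ extend a quiescent execution $E$ by running messages serially. For every pool vector $\ell$, $E'$ is $\ell$-realizable if and only if $E$ is.*

*Proof.* Appending the added messages to an $\ell$-execution equivalent to $E$ gives an $\ell$-execution equivalent to $E'$. Deleting them from an $\ell$-execution equivalent to $E'$ gives an $\ell$-execution equivalent to $E$. ∎

Maximal executions are quiescent, so there is a wide quiescent execution. Choose one that starts as few messages as possible, and let $M\ne\emptyset$ be the set of messages that it starts. **In the rest of Appendix A, we only consider executions that start no message outside $M$.**

Such an execution is *complete* if it cannot be extended under this restriction. Complete executions are quiescent, and the chosen execution is complete. An *$\ell$-witness* is a complete execution that is wide and $\ell$-realizable. By Lemma 1, running all remaining messages serially after an $\ell$-witness gives a trace in $\mathcal T_\ell\setminus\mathcal T_k$. It therefore suffices to find witnesses.

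**Lemma 2.** *If some message of $M$ has not started in $E$, then $E$ has a narrow complete extension.*

*Proof.* Finish all normal threads and open messages without starting any message. The result is quiescent and starts fewer than $|M|$ messages, so it is narrow. Then run posted messages of $M$ serially as long as possible, and apply Lemma 1. ∎

An execution is *bivalent* if it has both a narrow and a wide complete extension. It is *critical* if it is bivalent but none of its one-event extensions is. By termination, every bivalent execution extends to a critical one. By Lemma 2, the empty execution is bivalent, so critical executions exist.

Let $C$ be critical, and let $p$ be a process that can take a step after $C$. We call this step the *vote* of $p$. We call $p$ a *wide voter* if all complete extensions of $C.p$ are wide, and a *narrow voter* if all are narrow. Every voter is of one of these two kinds.

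**Lemma 3.** *Let $C$ be critical. Then there are voters of both kinds, and the votes of voters of different kinds conflict. All votes access the same variable, and all messages of $M$ have started in $C$.*

*Proof.* Both kinds exist since $C$ is bivalent. If the votes of a wide voter $p$ and a narrow voter $q$ did not conflict, then $C.p.q\simeq C.q.p$. A complete extension would then be both wide and narrow. So every vote conflicts with every vote of the other kind, and hence all votes are accesses to one variable.

By Lemma 2, all of $M$ has started in $C.p$. The vote of $p$ is not a start event, so the same holds in $C$. ∎

We write $v$ for the variable in Lemma 3. The voters are exactly the open messages and the unfinished normal threads. No message starts after $C$.

### A.2 Constructing Witnesses

**Lemma 4.** *If $C$ is critical and $\mathit{open}(C)$ fits $k+1$, then there is a $(2k+1)$-witness.*

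*Proof.* Let $\sigma$ be a $k$-execution equivalent to a narrow complete extension of $C$, and let $C.u$ be a wide complete extension. Then $\sigma|_C\simeq C$, so $\sigma|_C.u\simeq C.u$.

A message that is open at some point of $\sigma|_C$ either belongs to $\mathit{open}(C)$ or is open at the corresponding point of $\sigma$. During $u$, only messages of $\mathit{open}(C)$ are open. Thus $\sigma|_C.u$ is a $(2k+1)$-execution. ∎

**Lemma 5.** *Let $C$ be critical, with a wide voter $p$ and a narrow voter $q$. There is a $(k+1)$-witness in each of the following cases:*

- *(a) the vote of $q$ is a read;*
- *(b) the votes of $p$ and $q$ are plain writes;*
- *(c) the program is non-branching.*

*Proof.* Let $u$ perform the vote of $p$ and then finish all open messages other than $q$, serially and in a fixed order.

This produces the same sequence of accesses after $C.q$ as after $C$. In cases (a) and (b), the reason is that $C.q.p$ and $C.p$ lead to the same memory and to the same local states for all processes except $q$. In case (c), it holds by definition. In case (c) the two runs may differ in their posts. These concern messages outside $M$, and so are ordered only within their own process. We may omit them and afterwards reinsert each one just before the next event of its message.

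Extend the two runs to complete executions
$$S=C.q.u.z\qquad\text{and}\qquad U=C.u.z',$$
where $z$ and $z'$ contain only events of $q$ and of normal threads. Then $S$ is narrow and $U$ is wide. Take a $k$-execution $\sigma\simeq S$, delete the vote of $q$ and the events of $z$, and append $z'$.

The events of $C.u$ occur in the same order in $S$ and $U$, so the result is a linearization of the happens-before order of $U$. Whenever a message other than $q$ is open in it, that message is open at the corresponding point of $\sigma$. Hence $U$ is $(k+1)$-realizable. ∎

**Lemma 6.** *If $C$ is critical and the vote of some wide voter is a read, then there is a $2k$-witness.*

*Proof.* By Lemma 3, all narrow voters write. Hence all voters that read, which we call *readers*, are wide. Fix a narrow voter $q$. Let $S_0$ be a complete extension of $C.q$ that continues with the votes of all readers, and take a $k$-execution $\sigma_0\simeq S_0$. Let $p$ be the reader whose vote comes first in $\sigma_0$, and let $F$ be the prefix of $\sigma_0$ before this vote.

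In $S_0$, each vote other than that of $q$ is either the vote of a reader or a write that happens after the votes of all readers. So all events of $F$ outside $C$ belong to $q$. Let $\rho$ be their sequence, and let $X=F|_C$.

The prefix $F$ contains all happens-before predecessors of the vote of $p$ in $S_0$. Therefore $\rho$ begins with the vote of $q$, and $X$ contains all events of $p$ in $C$ and all writes to $v$ in $C$. The events of $C$ and $F$ together form a closed set in $S_0$, so $C.\rho$ is an execution.

Let $u$ extend $C.\rho$ by finishing all voters other than $p$. A read does not change memory, so $\rho.u$ can also be run after $C.p$. Finishing $p$ gives complete executions
$$S=C.\rho.u.z\qquad\text{and}\qquad U=C.p.\rho.u.z',$$
where $S$ is narrow and $U$ is wide. Take a $k$-execution $\sigma\simeq S$, and let $Y$ be its restriction to the events of $C.\rho.u$ that are not in $F$. We claim that
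$$X.p.\rho.Y.z'$$
is a $2k$-execution equivalent to $U$.

*Equivalence.* The events of $F$ form a closed set in $C.\rho.u$. The sequence $X.\rho$ respects happens-before on this set, and $Y$ respects it on the remaining events. In $U$, the vote of $p$ has all its predecessors in $X$, and all its successors in $\rho$, $u$ and $z'$. Finally, $z'$ comes last in both sequences. So we have a linearization of the happens-before order of $U$.

*Open messages.* During $X.p.\rho$, the messages other than $q$ start and end in the same order as in $F$. The open messages therefore fit $k+1\le 2k$. After $\rho$, they form the set $\mathit{open}(F)$, which fits $k$ and contains $p$ if $p$ is a message.

A message that starts in $Y$ has all its events in $Y$. Whenever it is open, it is also open at the corresponding point of $\sigma$. So from then on, the open messages are covered by two sets that each fit $k$. ∎

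### A.3 Proof of Theorem 2

Take any critical execution. For a non-branching program, Lemma 5(c) gives a $(k+1)$-witness.

Now suppose that there are no RMWs. If some vote is a read, apply Lemma 5(a) or Lemma 6. Otherwise all votes are plain writes, and Lemma 5(b) applies. Since $k+1\le2k$, there is a $2k$-witness in each case. ∎

### A.4 Proof of Theorem 1

Suppose that there is no $(2k+1)$-witness. By Lemmas 4, 5(a) and 6, every critical execution $C$ has the following properties.

- **P1:** $\mathit{open}(C)$ does not fit $k+1$.
- **P2:** All votes are writes. They therefore conflict with each other and with all accesses to $v$ in $C$.

For a process $g$, let $\mathit{past}_E(g)$ be the set of events of $E$ that belong to $g$ or happen before an event of $g$. Among all critical executions $C$ and all their voters $g$, choose a pair that maximizes $|\mathit{past}_C(g)|$. Choose a wide voter $p$ and a narrow voter $q$ such that $g\in\{p,q\}$.

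Let $S$ be a complete extension of $C.q.p$. It is narrow, so there is a $k$-execution $\sigma\simeq S$. Let $s$ be the last start event in $\sigma$, and let $Z$ be the set of messages that are open just after $s$. Then $Z$ fits $k$, and

$$\text{every message of } M\setminus Z\text{ ends before } s \text{ in } \sigma. \tag{$*$}$$

*Step 1: The vote of $p$ precedes $s$ in $\sigma$.* Suppose not. By P2, the vote of each message in $\mathit{open}(C)\setminus\{q\}$ either is the vote of $p$ or happens after it in $S$. It therefore follows $s$ in $\sigma$. By $(*)$, we get $\mathit{open}(C)\subseteq Z\cup\{q\}$, which contradicts P1.

*Step 2: Rolling back.* Let $D$ be the set of events of $C$ that precede $s$ in $\sigma$. This set is closed in $C$, and it contains:

- all events of $p$ and $q$ in $C$, and all accesses to $v$ in $C$, by Step 1, since these happen before the vote of $p$ in $S$;
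- all events in $C$ of messages in $M\setminus Z$, by $(*)$.

Let $w$ consist of the votes of the messages in $\mathit{open}(C)\setminus(Z\cup\{p,q\})$, in any order. By the two items above, the set consisting of $D$, the votes of $p$ and $q$, and $w$ is closed in $C.p.q.w$. Hence
$$B=C|_D\,.\,p\,.\,q\,.\,w$$
is an execution, and it extends to an execution equivalent to $C.p.q.w$.

Since $p$ is a wide voter, $B$ has a wide complete extension. Since $B$ does not contain $s$, it also has a narrow one, by Lemma 2. So $B$ is bivalent, and we can extend it to a critical execution $C'$.

*Step 3: A larger past.* By P1 for $C'$, there is a message
$$m\in \mathit{open}(C')\setminus(Z\cup\{p\}).$$
All events of $m$ in $C$ lie in $D$, and hence in $C'$. The message $m$ has started in $C$ by Lemma 3, and it cannot have ended in $C$ because it is open after $C'$. So $m\in\mathit{open}(C)$, and either $m=q$ or the vote of $m$ is in $w$.

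By P2, the votes of both $p$ and $q$ therefore lie in $\mathit{past}_B(m)$. One of them is the vote of $g$. It follows that $\mathit{past}_{C'}(m)$ contains this vote and all of $\mathit{past}_C(g)$, which is a subset of $D$. Since $m$ is a voter after $C'$, this contradicts the choice of $C$ and $g$. ∎

## B Proofs of the Lower Bounds

Call a maximal execution *full* if every start event happens before every end event. In any execution equivalent to a full one, all messages are open just after the last start event.

### B.1 Proof of Theorem 3(1)

There are two groups $G_0,G_1$ of messages. Each contains $k_h$ messages for each mailbox $h$. There are also two normal threads $t_0,t_1$.

```
t[i]:       post all messages of G[i];
            if ((x[p] == 1 for each p in G[i]) && y[i] == 0)
                CAS(v[i],0,1)

p in G[i]:  x[p] = 1;
            if (CAS(v[i],0,2) == 1) y[1-i] = 1
```

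Say that $t_i$ *wins* if it performs a successful CAS. This CAS is then the first access to $v_i$. Both threads can win: let all messages write their $x$-variables, and then let both threads finish.

Suppose that both win in a maximal execution. The start of each message of $G_i$ happens before the read of $y_i$ by $t_i$. This read happens before the end of each message of $G_i$, through $v_i$. It also happens before the end of each message of $G_{1-i}$, since those messages all write $y_i$ and the read returned 0. So the execution is full, and it is $k'$-realizable exactly when $k'\ge2k$.

Suppose instead that $t_i$ does not win. Then no message of $G_i$ writes $y_{1-i}$. Let $X$ consist of the events of $G_i$ and $t_i$, omitting the read of $y_i$ if it returns 1. In that case the read is the last event of $t_i$.

The set $X$ is closed. Indeed, no other process accesses $v_i$ or the $x$-variables of $G_i$, and a read of $y_i$ that returns 0 precedes all writes to $y_i$. Executing $X$ first finishes $G_i$ before any message of $G_{1-i}$ starts, so the execution is $k$-realizable. ∎

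### B.2 Proof of Theorem 3(2)

In both programs below, a main thread posts all messages, and we always schedule it first. As before, $p_i$ *wins* if it performs a successful CAS on $v_i$. Another message that accesses $v_i$ continues past this access exactly when $p_i$ wins.

All messages can win, by running each up to and including its first CAS. Any maximal execution in which they all win is full: each message is ordered after the starts of the next $k$ messages by its later CAS operations, and after the starts of the other $k$ by its final writes. It remains to show that all other maximal executions are $k$-realizable.

**The case $k=1$.** We use the program of Fig. 1. By symmetry, assume that $p_0$ does not win. Then $p_0$ accesses neither $v_1$ nor $y_2$, and $p_2$ does not write $y_1$. At most three conflicts remain:

- on $v_0$, where $p_2$ precedes $p_0$;
- on $v_2$, between $p_2$ and $p_1$;
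- on $y_0$, between $p_0$ and $p_1$.

A cycle among the messages would need all three. But if $p_1$ writes $y_0$, then $p_2$ precedes $p_1$ on $v_2$, so $p_2$ precedes both other messages. Hence there is no cycle, and the messages can be run serially.

**The case $k=2$.** We use five messages, with indices modulo 5.

```
p[i]:  if (y[i] == 0 && z[i] == 0 && CAS(v[i],0,1) == 0
           && CAS(v[i+2],0,2) == 1 && CAS(v[i+1],0,2) == 1)
           { y[i+3] = 1; z[i+4] = 1 }
```

First, some two consecutive messages win. Otherwise no message reaches its final writes, so all reads return 0. Each non-winner $p_j$ is then preceded on $v_j$ by a winner, which stops there. So there are at least as many winners as non-winners. This gives at least three winners, two of which are consecutive, a contradiction.

By symmetry, we may thus assume that $p_3$ and $p_4$ win and $p_0$ does not. Then $p_3$ stops at $v_0$, and $p_4$ stops at $v_1$ or $v_0$. There are two cases.

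1. *$p_1$ does not win.* Then $p_4$ stops at $v_1$. Every access of $p_3$ and $p_4$ is the first access to its variable, so these two messages can be run first, serially. Among the other three, the only possible conflicts are one between $p_0$ and $p_2$ on $y_0$, and one between $p_1$ and $p_2$ on $z_1$. They too can be run serially.

2. *$p_1$ wins.* Run $p_1$ up to and including its CAS on $v_1$. On the second thread, run $p_3$, $p_4$ and, if it accesses $v_0$, also $p_0$, serially in the order of their accesses to $v_0$. This executes a closed set of events and respects happens-before.

   If $p_0$ was included, only $p_1$ and $p_2$ remain, and we are done. Otherwise, the only accesses of $p_0$ are reads, and the last one returns 1. If no event of another message happens after an event of $p_0$, run $p_0$ last.

   In the remaining case, $p_0$ reads $y_0=0$ and $z_0=1$, and $p_2$ writes $y_0$. The only events of other messages that happen after events of $p_0$ are this write and the subsequent events of $p_2$. Postpone them, and run the other remaining events of $p_1$ and $p_2$ in their original order. This finishes $p_1$. Then run $p_0$, and finish $p_2$.

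In each case, at most two messages are open at any point. ∎

### B.3 Proof of Theorem 4

**Part 1.** Consider the following program, with one normal thread $t$.

```
t:     post p[1], ..., p[n];
       if (CAS(x[j],0,2) == 1 for j = 1, ..., n) CAS(v,0,1)

p[j]:  if (CAS(x[j],0,1) == 0) CAS(v,0,2)
```

When failed CAS operations count as reads, the first access to each variable is its only write. If $t$ writes $v$, which is possible, then the execution is full.

Otherwise, reorder the execution as follows.

1. Run the posts.
2. Serially run the messages $p_j$ that succeeded on $x_j$, if there are any, beginning with the one that writes $v$.
3. Run the rest of $t$.
4. Run the remaining message, if there is one.

Each write still precedes the reads of its variable, so this is an equivalent 1-execution.

**Part 2.** A main thread posts $p_1,\dots,p_n$ to the first mailbox, and $a,b$ to the second.

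```
p[j]:  if (CAS(x[j],0,1) == 0) y[j] = 1
a:     if (CAS(x[j],0,2) == 1 for j = 1, ..., n) f = 1
b:     if (y[j] == 0 for j = 1, ..., n) read f
```

Suppose that $b$ reads $f=1$. This is possible with pools $(n,1)$: let each $p_j$ perform its CAS, then run $a$ and $b$, and finish. In every equivalent execution with one thread on the second mailbox, $a$ must end before $b$ starts. Each $p_j$ starts before $a$ ends, because of $x_j$, and ends after $b$ starts, because of $y_j$. So all $n$ messages $p_j$ are open simultaneously.

In every other maximal execution, reorder the events as follows.

1. Run the main thread, start $b$, and perform its reads of $y$-variables that return 0.
2. Serially run the messages $p_j$ whose CAS succeeded.
3. Finish $b$, and then run $a$.
4. Run the remaining message, if there is one.

This respects all conflicts and is a $(1,1)$-execution. ∎
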